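\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\psiav}{\psi_{av}}
\newcommand{\psieps}{\psi_{\varepsilon}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tl}{\tilde\lambda}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{hypo}{Hypotheses}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{Sharp breakdown time of averaging for a one-dimensional Schr\"odinger equation with a polarizability term}
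\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
Morancey steered a Schr\"odinger equation with a polarizability term close to its ground state by explicit controls of frequency $1/\varepsilon$, and asked whether the underlying averaging property holds for all times. We show that it does not. We work on an interval, with a dipolar moment that misses exactly one coupling and realizes the others with size $j^{-3}$, a feedback that behaves like a power $p>2$, and an open set of initial data near the ground state. For $1\le s\le 2$, averaging in $H^s$ holds up to times $o(\varepsilon^{-(3-s)(2p-1)/(2p-2)})$, and it fails on this time scale along a sequence $\varepsilon\to0$. For an explicit potential and integer $p$, we also prove that the same controls heat the particle for a dense $G_\delta$ set of values of $\varepsilon$: along a sequence of times, the wave function tends weakly to zero in $L^2$ and its energy tends to infinity.
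\end{abstract}
\hrule

\section{Introduction}

\subsection{Main results}

On the interval $D=(0,\pi)$ we study the equation
\begin{equation}\label{syst}
i\partial_t\psi=H\psi+u(t)Q_1\psi+u(t)^2Q_2\psi,\qquad \psi_{|\partial D}=0,\qquad \psi(0)=\psi^0 .
\end{equation}
Here $H=-\partial_x^2+V$ and the control $u$ is real. The potential $V$, the dipolar moment $Q_1$ and the polarizability moment $Q_2$ belong to $C^\infty([0,\pi],\R)$.

Let $\lambda_1<\lambda_2<\dots$ be the Dirichlet eigenvalues of $H$, with real normalized eigenfunctions $\phi_j$. We write $\phi=\phi_1$, we denote by $P$ the orthogonal projection onto $\phi^\perp$, and we set $\CC=\{c\phi\,;\,|c|=1\}$. We use the norms
\[
\|\varphi\|_s^2=\sum_{j\ge1}j^{2s}|\lag\varphi,\phi_j\rag|^2
\]
and the associated distances $\dist_s$. For $1\le s\le2$, the norm $\|\cdot\|_s$ is equivalent to the $H^s$ norm on $H^2\cap H^1_0$. Initial data are taken in $X_0=\{\psi^0\,;\,\|\psi^0\|_0=1,\ \|\psi^0\|_4<\infty\}$.

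We recall the controls of Morancey \cite{Mo}. Fix $\gamma,\kappa>0$ and let
\[
(\varphi,\tilde\varphi)=\sum_{j\ge2}(1+\gamma\lambda_j^2)\lag\varphi,\phi_j\rag\overline{\lag\tilde\varphi,\phi_j\rag}.
\]
On the unit sphere of $L^2$, the Lyapunov function and the feedback laws of \cite{Mo} read
\[
\LL(\psi)=(\psi,\psi),\qquad I_j(\psi)=\im(Q_j\psi,\psi),\qquad \alpha=-\kappa I_1,\qquad \beta=g(I_2).
\]
The function $g\in C^2(\R,\R^+)$ has a bounded derivative and vanishes exactly on $[0,+\infty)$. One first solves the averaged closed-loop system
\begin{equation}\label{av}
i\partial_t\psiav=H\psiav+\alpha(\psiav)Q_1\psiav+\Big(\alpha(\psiav)^2+\frac12\beta(\psiav)^2\Big)Q_2\psiav
\end{equation}
with $\psiav(0)=\psi^0$. We write $\alpha(t)$ and $\beta(t)$ for the values of the feedback laws at $\psiav(t)$. Then $\psieps$ denotes the solution of \eqref{syst} with the open-loop control
\begin{equation}\label{control}
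u^\varepsilon(t)=\alpha(t)+\beta(t)\sin(t/\varepsilon).
\end{equation}

Under coupling and non-resonance assumptions, for small $\kappa$ and $0<\LL(\psi^0)<1$, it is proved in \cite{Mo} that $\psiav(t)$ tends to $\CC$ weakly in $H^2$, and that $\psieps-\psiav$ tends to zero in $H^2$ on each fixed bounded time interval. The last section of \cite{Mo} asks whether this approximation holds on an infinite interval, and suggests on numerical grounds that it does.

We answer this question in the simplest situation where the polarizability is needed. Let $J_0=\{j\ge2\,;\,\lag Q_1\phi,\phi_j\rag=0\}$.

\begin{hypo}\label{hypo}\hspace*{1mm}
\begin{enumerate}[i)]
\item $J_0$ has a single element $j_0$, and $\lag Q_2\phi,\phi_{j_0}\rag\ne0$.
\item There is $c>0$ such that $|\lag Q_1\phi,\phi_j\rag|\ge cj^{-3}$ for $j\notin\{1,j_0\}$.
\item There is $p>2$ such that $g(x)=|x|^p$ for $x<0$ close to $0$.
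\end{enumerate}
\end{hypo}

\begin{rmq}
Hypothesis i) implies the two coupling assumptions of \cite{Mo}. Moments satisfying i) and ii) exist for every $V$ and every $j_0\geq2$ (Remark \ref{rmq_exist}). The restriction $p>2$ is what makes $g$ of class $C^2$.
\end{rmq}

For $\eta_0,K>0$ and $s\in[1,2]$ we define
\begin{gather*}
\OO=\big\{\psi^0\in X_0\,;\ \|P\psi^0\|_4<\eta_0,\ \ |\lag\psi^0,\phi_{j_0}\rag|>K\LL(\psi^0)\big\},\\
\tau_s(\varepsilon)=\varepsilon^{-\frac{(3-s)(2p-1)}{2(p-1)}} .
\end{gather*}
The set $\OO$ is open in $X_0$. It contains $\sqrt{1-r^2}\,\phi+r\phi_{j_0}$ for all small $r>0$.

\begin{theo}\label{th_time}
Under Hypotheses \ref{hypo}, there exist $\eta_0,K,\delta_0>0$ such that the following holds for every $\psi^0\in\OO$ and every $s\in[1,2]$.
\begin{enumerate}[i)]
\item The solution $\psiav$ is global, and $t^{1/(2p-1)}\dist_2(\psiav(t),\CC)$ has a finite positive limit as $t\to+\infty$.
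\item If $L_\varepsilon=o(\tau_s(\varepsilon))$ as $\varepsilon\to0$, then
\[
\lim_{\varepsilon\to0}\ \sup_{0\le t\le L_\varepsilon}\|\psieps(t)-\psiav(t)\|_s=0 .
\]
\item There is $C>0$ such that, for all large $k$ and $\varepsilon=(\lambda_k-\lambda_1)^{-1}$,
\[
\max_{L\le t\le2L}\dist_s(\psieps(t),\CC)\ge\delta_0,\qquad\forall L\ge C\tau_s(\varepsilon).
\]
\end{enumerate}
\end{theo}

\begin{rmq}
By i) and iii), the condition on $L_\varepsilon$ in ii) cannot be relaxed to $L_\varepsilon=O(\tau_s(\varepsilon))$. For $p=3$, the time of validity is $\varepsilon^{-5/4}$ in $H^2$ and $\varepsilon^{-5/2}$ in $H^1$. The constant $\delta_0$ does not depend on $\psi^0$, so the control can push the state much farther from $\CC$ than it was initially.
\end{rmq}

The values of $\varepsilon$ in iii) form a discrete set, and one could hope to repair the method by avoiding them. Our second result shows that the bad values can be topologically generic, and that the failure can be complete. Let
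\begin{equation}\label{potential}
\begin{gathered}
e_1(x)=\sin x,\qquad e_2(x)=\sin\big(2^{-1/4}(x-\pi/2)\big),\\
V_*=-2\big(\log(e_1e_2'-e_1'e_2)\big)''.
\end{gathered}
\end{equation}
This potential is smooth on $[0,\pi]$ and satisfies the non-resonance assumption of \cite{Mo} (see Section \ref{sect_pot}).

\begin{theo}\label{th_heat}
Let $V=V_*$, assume Hypotheses \ref{hypo} with an integer $p\ge3$, and let $\psi^0$ belong to the set $\OO$ of Theorem \ref{th_time}. For every $\varepsilon$ in a dense $G_\delta$ subset of $(0,+\infty)$, there are times $t_N\to+\infty$ such that
\[
\psieps(t_N)\rightharpoonup0\quad\text{in }L^2 .
\]
In particular, $\dist_0(\psieps(t_N),\CC)$ tends to its largest possible value $\sqrt2$, and $\|\psieps(t_N)\|_s\to+\infty$ for every $s\in(0,2]$.
\end{theo}

\begin{rmq}
Both theorems come from the way $g$ acts. The missed mode is damped only through $\beta^2$, so it decays slowly and $\beta$ is not integrable. Moreover $g$ is one-sided, so $\beta$ contains infinitely many harmonics of the frequency $\lambda_{j_0}-\lambda_1$. Combined with the high eigenvalues, these harmonics produce a dense set of resonances when $V=V_*$.
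\end{rmq}

\subsection{A review of previous results}

The oscillating law behind \eqref{control} is due to Coron, Grigoriu, Lefter and Turinici \cite{CGLT}, who used it as a feedback in finite dimension. The function $\LL$ was introduced by Nersesyan \cite{N}. For $Q_2=0$, Beauchard and Nersesyan \cite{BN} proved that the corresponding closed loop converges weakly in $H^2$. The closest work to ours is \cite{Mo}, which combines these ideas. Neither \cite{BN} nor \cite{Mo} gives strong $H^2$ convergence or a decay rate. With a different feedback, Coron, Gagnon and Morancey \cite{CGM} obtained exponential decay for the linearized bilinear equation.

With other controls, \eqref{syst} is known to be controllable under suitable assumptions. Approximate controllability is due to Boussa\"id, Caponigro and Chambrion \cite{BCC}, and exact controllability in one dimension to Morancey and Nersesyan \cite{MN}. The obstructions proved here concern the controls \eqref{control}. We know of no published determination of their time of validity.

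Several of our tools are borrowed. Hypothesis ii) is, apart from the missed mode, the condition of Beauchard and Laurent \cite{BL}. Polynomial decay is derived from a weak observability inequality as in the linear theory of Ammari and Tucsnak \cite{AT}. Open sets of slowly decaying solutions appear for semilinear parabolic equations in the work of Ghisi, Gobbino and Haraux \cite{GGH}.

The reduction to a resonant two-level system is a form of the rotating wave approximation, which Chambrion \cite{Ch} justified in infinite dimension for small periodic controls. Dense sets of resonances caused by slowly decaying oscillations are familiar in spectral theory from the examples of Naboko and Simon (see \cite{S}). Faou and Rapha\"el \cite{FR} constructed time-decaying perturbations of the harmonic oscillator that make Sobolev norms grow. In those constructions the perturbation is designed to be resonant. In Theorem \ref{th_heat} it is imposed by a stabilizing feedback, and only the number $\varepsilon$ is free.

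\subsection{Structure of this article}

Section \ref{sect_av} determines $\alpha(t)$ and $\beta(t)$ up to integrable errors and proves Theorem \ref{th_time} i). Section \ref{sect_time} proves parts ii) and iii). Section \ref{sect_heat} proves Theorem \ref{th_heat}.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\lag x\rag=1+|x|$, $x_+=\max(x,0)$ and
\[
\nu=\lambda_{j_0}-\lambda_1,\qquad \vartheta=\frac1{2p-1},\qquad \sigma=p\vartheta,\qquad \chi=\frac{1-\sigma}{\sigma}=1-\frac1p .
\]
Note that $1/2<\sigma<2/3$ and $2\sigma-1=\vartheta$.

\section{Asymptotics of the averaged system}\label{sect_av}

The aim of this section is the following description of the feedback laws. Let $f(x)=(\cos x)_+^p$.

\begin{prop}\label{prop_profile}
Under Hypotheses \ref{hypo}, there exist $\eta_0,K>0$ such that Theorem \ref{th_time} i) holds for every $\psi^0\in\OO$. Moreover, for such $\psi^0$, there are real Lipschitz functions $b>0$ and $\theta$ on $[0,+\infty)$ such that
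\begin{equation}\label{profile}
\alpha(t)\quad\text{and}\quad\beta(t)-b(t)f(\nu t+\theta(t))\quad\text{belong to }L^1\cap L^\infty(0,+\infty),
\end{equation}
and
\begin{equation}\label{btheta}
\lim_{t\to+\infty}t^\sigma b(t)=b_\infty\in(0,+\infty),\quad
\int_t^\infty|\dot b|\le Ct^{-\sigma},\quad\int_t^\infty|\dot\theta|\le Ct^{-\vartheta}.
\end{equation}
\end{prop}

\subsection{Matrix elements}

We use the classical estimates $\lambda_j=j^2+O(1)$ and $\phi_j'(x)=\pm\sqrt{2/\pi}\,j\cos jx+O(1)$, the latter being uniform in $x$ (see \cite[Chapter 2]{PT}). In particular, $|\lambda_j-\lambda_l|$ is comparable to $|j^2-l^2|$.

Let $Q$ be smooth and real. Two applications of Green's formula give
\begin{equation}\label{green}
(\lambda_j-\lambda_l)^2\lag Q\phi_l,\phi_j\rag=2\big[Q'\phi_l'\phi_j'\big]_0^\pi+\big\lag4(Q''\phi_l')'+(2Q'V'+Q^{(4)})\phi_l,\phi_j\big\rag .
\end{equation}
After one more integration by parts, we obtain
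\begin{equation}\label{matrix}
|\lag Q\phi_l,\phi_j\rag|\le\frac{Cjl}{(j^2-l^2)^2}\quad(j\ne l),\qquad \sup_j\sum_l|\lag Q\phi_l,\phi_j\rag|<\infty .
\end{equation}
Multiplication by $Q$ is bounded for $\|\cdot\|_s$ when $0\le s\le2$. Since $[H,Q]$ is a first-order operator, we also have, on $H^2\cap H^1_0$,
\begin{equation}\label{commut}
|(Q\varphi,\tilde\varphi)-(\varphi,Q\tilde\varphi)|\le C\big(\|\varphi\|_1\|\tilde\varphi\|_2+\|\varphi\|_2\|\tilde\varphi\|_1\big).
\end{equation}
In particular, $|\im(Q\varphi,\varphi)|\le C\|\varphi\|_1\|\varphi\|_2$.

\begin{rmq}\label{rmq_exist}
Consider the closed affine subspace of $C^\infty([0,\pi],\R)$ defined by $Q'(0)=1$, $Q'(\pi)=0$ and $\lag Q\phi,\phi_{j_0}\rag=0$. For $j\ne j_0$, the condition $\lag Q\phi,\phi_j\rag\ne0$ is open and dense there, because $\phi\phi_j$ and $\phi\phi_{j_0}$ are linearly independent. Baire's theorem gives a $Q_1$ satisfying all these conditions. By \eqref{green}, it satisfies Hypothesis ii). One can take $Q_2=\phi\phi_{j_0}$.
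\end{rmq}

\subsection{Damping of the coupled modes}

Write $\phi_*=\phi_{j_0}$ and $A=H-\lambda_1$. Let $\Pi$ be the orthogonal projection onto $\{\phi,\phi_*\}^\perp$, and let $Y=\Pi(H^2\cap H^1_0)$ with the norm $\|\cdot\|_2$. For $w\in Y$ we set
\[
\ell(w)=\im(Q_1\phi,w),\qquad [w]=\|w\|_1+\sum_{j=1,2}\big(|(Q_j\phi,w)|+|(Q_j\phi_*,w)|\big).
\]
Then $|\ell(w)|\le[w]\le C\|w\|_2$.

Ingham's theorem \cite{I} states that, for uniformly separated real frequencies, the $L^2$ norm of an exponential sum on a long enough interval is equivalent to the $\ell^2$ norm of its coefficients. We apply it to the frequencies $\pm(\lambda_j-\lambda_1)$, $j\ge2$, on an interval whose length $T$ is a fixed large multiple of $2\pi/\nu$. By Hypothesis ii) and \eqref{matrix}, for $w\in Y$,
\begin{equation}\label{ingham}
c\|w\|_1^2\le\int_0^T\ell(e^{-itA}w)^2\md t\le\int_0^T[e^{-itA}w]^2\md t\le C\|w\|_1^2 .
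\end{equation}

\begin{lemme}\label{lem_damp}
For every $C_0>0$ there exist $\eta_1,c,C>0$ with the following property. Let $\Delta=[t_0,t_0+T]$, and let $w,F\in C^0(\Delta,Y)$ satisfy $i\dot w=Aw+F$ in the mild sense. Assume that, for some $\eta\le\eta_1$ and some nonnegative $d\in L^2(\Delta)$,
\begin{align*}
\|F\|_2&\le C_0\big(|\ell(w)|+\eta[w]+d\big),\\
\im(F,w)&\le-\kappa\,\ell(w)^2+C_0\big(\eta[w]^2+d[w]+d^2\big).
\end{align*}
Then
\[
(w,w)\Big|_{t_0}^{t_0+T}+c\Big(\|w(t_0)\|_1^2+\int_\Delta[w]^2\Big)\le C\int_\Delta d^2 .
\]
\end{lemme}

\begin{proof}
By Duhamel's formula, $w$ differs from the free solution by at most $\int_\Delta\|F\|_2$ in $Y$. Hence \eqref{ingham} gives
\[
\|w(t_0)\|_1^2+\int_\Delta[w]^2\le C\int_\Delta\big(\ell(w)^2+\|F\|_2^2\big)\le C\int_\Delta\big(\ell(w)^2+d^2+\eta^2[w]^2\big).
\]
For small $\eta$, the last term is absorbed by the left-hand side. We insert the resulting lower bound for $\int_\Delta\ell(w)^2$ into the identity $(w,w)|_{t_0}^{t_0+T}=2\int_\Delta\im(F,w)$, and apply Young's inequality to $d[w]$.
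\end{proof}

\subsection{Proof of Proposition \ref{prop_profile}}

The nonlinearity in \eqref{av} is of class $C^1$ on $H^2\cap H^1_0$ and Lipschitz on bounded sets. The datum $\psi^0$ lies in the domain of the generator on this space. The maximal solution is therefore of class $C^1$ for $\|\cdot\|_2$ and continuous for $\|\cdot\|_4$, and it exists as long as $\|\psiav\|_2$ stays bounded (see \cite[Section 6.1]{Pa}).

Let $0<\eta_0<\eta$ be small. We work on the largest interval $[0,T_1)$ on which $\|P\psiav\|_4<\eta$. In the first three steps, the constants do not depend on $\eta$, $\eta_0$ or $\psi^0$.

Multiplying $\psiav(t)$ by a phase factor, which does not change $I_1$ or $I_2$, we obtain
\[
\Psi=\rho\phi+z\phi_*+y,\qquad\rho=1+O(\eta^2)\text{ real},\quad y\in Y .
\]
With $v=\alpha^2+\beta^2/2$, $M=\alpha Q_1+vQ_2$ and $\mu=\rho^{-1}\operatorname{Re}\lag M\Psi,\phi\rag$, the equation becomes
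\begin{equation}\label{gauge}
i\dot\Psi=(A+M-\mu)\Psi .
\end{equation}
Set $Z=\rho z$ and $r=|Z|$. Choose the sign of $\phi_*$ so that $q_*=\lag Q_2\phi,\phi_*\rag>0$, and let $B=(1+\gamma\lambda_{j_0}^2)q_*$. We have
\begin{equation}\label{Iexp}
I_j=\im\big[\bar Z(Q_j\phi,\phi_*)+\rho(Q_j\phi,y)+z(Q_j\phi_*,y)+\bar z(Q_jy,\phi_*)+(Q_jy,y)\big].
\end{equation}
By \eqref{commut} and Hypothesis i),
\begin{equation}\label{I12}
I_1=\ell(y)+O(\eta[y]),\qquad I_2=-B\im Z+O([y]).
\end{equation}
Thus $|\alpha|\le C[y]$, $v\le C([y]^2+r^{2p})$ and $|\mu|+|\dot\rho|\le C(|\alpha|+v)$.

For the intervals $\Delta_n=[nT,(n+1)T]$ contained in $[0,T_1)$, we write
\[
Z_n=Z(nT),\qquad r_n=|Z_n|,\qquad E_n=(y(nT),y(nT)),\qquad D_n^2=\int_{\Delta_n}[y]^2 .
\]

\textit{First step: the missed mode.} From \eqref{gauge},
\[
i\dot Z=\nu Z+\rho\lag M\Psi,\phi_*\rag-z\overline{\lag M\Psi,\phi\rag}.
\]
With the real function $\mu_1=\lag M\phi_*,\phi_*\rag-\lag M\phi,\phi\rag$, this reads
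\[
i\dot Z=(\nu+\mu_1)Z+vq_*(\rho^2-|z|^2)+O\big((|\alpha|+v)[y]\big).
\]
Here $\rho^2-|z|^2=1+O(r^2+[y]^2)$. By \eqref{I12},
\[
v=\tfrac12(B\im Z)_+^{2p}+O([y]^2+r^{2p-1}[y]).
\]
Since $4p-2\ge2p+2$, we obtain
\begin{equation}\label{Zeq}
i\dot Z=(\nu+\mu_1)Z+\frac{q_*}2(B\im Z)_+^{2p}+O\big([y]^2+r^{2p+2}\big).
\end{equation}
Gr\"onwall's lemma gives $r\le C(r_n+D_n^2)$ on $\Delta_n$, and therefore $\int_{\Delta_n}|\mu_1|\le C(D_n+r_n^{2p})$. As $e^{i\nu T}=1$, it follows that
\begin{equation}\label{Zwindow}
|Z(t)-Z_ne^{-i\nu t}|\le C(D_n+r_n^{2p}),\qquad t\in\Delta_n .
\end{equation}
We may thus replace $Z$ by $Z_ne^{-i\nu t}$ in the nonlinear term of \eqref{Zeq}, with an error $O(D_n^2+r_n^{2p+2})$. An integration over full periods gives
\[
-\frac{iq_*}2\int_{\Delta_n}e^{i\nu t}\big(B\im(Z_ne^{-i\nu t})\big)_+^{2p}\md t=-\Lambda r_n^{2p-1}Z_n,
\]
where $\Lambda=\frac{q_*B^{2p}T}{4\pi}\int_0^\pi(\sin x)^{2p+1}\md x>0$. Hence, with $\Theta_n=\int_{\Delta_n}\mu_1$,
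\begin{equation}\label{Zrec}
Z_{n+1}=e^{-i\Theta_n}\Big(Z_n(1-\Lambda r_n^{2p-1})+O(D_n^2+r_n^{2p+2})\Big).
\end{equation}
In particular,
\begin{equation}\label{rrec}
|r_{n+1}-r_n+\Lambda r_n^{2p}|\le C(D_n^2+r_n^{2p+2}).
\end{equation}

\textit{Second step: the other modes.} We have $i\dot y=Ay+F$ with $F=\Pi(M-\mu)\Psi$. Moreover $\|F\|_2\le C(|\alpha|+v)$ and, by \eqref{commut},
\[
\im(F,y)=\alpha\big(\ell(y)+O(\eta[y])\big)+O(v[y]).
\]
By \eqref{I12}, Lemma \ref{lem_damp} applies with $d=r^{2p}$. Interpolation gives $\|y\|_2^3\le\|y\|_1^2\|y\|_4\le\|y\|_1^2$. Using also $r\le C(r_n+D_n^2)$ on $\Delta_n$, we get
\begin{equation}\label{Erec}
E_{n+1}-E_n+c\big(D_n^2+E_n^{3/2}\big)\le Cr_n^{4p}.
\end{equation}
Let $G_n^\pm=r_n\pm K_1E_n$. We choose $K_1$ large, so that the term $D_n^2$ in \eqref{Erec} dominates the one in \eqref{rrec}, and then $\eta$ small. This gives
\begin{align}
G^+_{n+1}&\le G^+_n-c\big(r_n^{2p}+D_n^2+E_n^{3/2}\big)\le G_n^+-c(G_n^+)^{2p},\label{Gplus}\\
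G^-_{n+1}&\ge G^-_n-Cr_n^{2p}+cE_n^{3/2}\ge G_n^--C|G_n^-|^{2p}.\label{Gminus}
\end{align}
The last inequality uses $r_n^{2p}\le C(|G^-_n|^{2p}+E_n^{2p})$ and the smallness of $E_n$. From \eqref{Gplus},
\begin{equation}\label{small}
\sup_n\,(r_n+E_n)+\sum_n(r_n^{2p}+D_n^2)\le C\eta_0 .
\end{equation}

\textit{Third step: $T_1=+\infty$.} The function $w=\dot y$ is a mild solution of $i\dot w=Aw+\dot F$, where
\[
\dot F=\Pi(M-\mu)\dot\Psi+\Pi(\dot\alpha Q_1+\dot vQ_2-\dot\mu)\Psi .
\]
We check the assumptions of Lemma \ref{lem_damp} with $d=[y]+r^{2p}$. Equation \eqref{gauge} gives $\|\dot\Psi\|_2\le C\eta$ and $|\dot z|\le C(r+[y])$. Differentiating \eqref{Iexp} and using \eqref{commut}, we find
\[
\dot I_1=\ell(w)+O(\eta[w]+d),\qquad\dot I_2=O(r+[y]+[w]).
\]
Since $|\beta\dot\beta|\le C(r+[y])^{2p-1}|\dot I_2|$, this yields
\[
|\dot v|\le C(\eta[w]+d),\qquad|\dot\mu|+\|\dot F\|_2\le C\big(|\ell(w)|+\eta[w]+d\big).
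\]
Next, $Ay=iw-F$ implies $\|y\|_2\le C([w]+d)$, and so $\|y\|_2\|w\|_2\le C\eta([w]+d)$. Consequently
\begin{gather*}
\im(Q_1\Psi,w)=\ell(w)+O(\eta[w]+d),\\
(Q_2\Psi,w)=O([w]+d),\qquad(\Psi,w)=O(\eta[w]+d).
\end{gather*}
Finally $\im((M-\mu)\dot\Psi,w)=O(d[w])$, by \eqref{commut} and because $(\dot\Psi,w)=(w,w)$ is real. Altogether,
\[
\im(\dot F,w)=-\kappa\,\ell(w)^2+O\big(\eta[w]^2+d[w]+d^2\big).
\]
Lemma \ref{lem_damp} and \eqref{small} now give $\|\dot y(nT)\|_2^2\le C\eta_0$ whenever $nT<T_1$.

The quantity $\mathcal N=|z|+\|y\|_2+\|\dot y\|_2$ is equivalent to $\|P\psiav\|_4$, again because $Ay=i\dot y-F$. By Duhamel's formula and the bounds above, $\mathcal N(t)\le\mathcal N(nT)+C\int_{nT}^t\mathcal N$. Hence $\|P\psiav\|_4\le C\sqrt{\eta_0}$ on $[0,T_1)$. We fix $\eta_0$ with $C\sqrt{\eta_0}\le\eta/2$, and conclude that $T_1=+\infty$.

\textit{Fourth step: decay rates.} From now on the constants may depend on $\psi^0$. Take $K=2K_1$. Then $G_0^->0$ for $\psi^0\in\OO$, since $E_0\le\LL(\psi^0)$ and $\rho\geq1/2$. The recursions \eqref{Gplus} and \eqref{Gminus} give
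\[
cn^{-\vartheta}\le r_n\le Cn^{-\vartheta},\qquad n\ge1 .
\]
By Young's inequality, $cE_n^{3/2}\ge3E_n/n-Cn^{-3}$. As $4p\vartheta=2+2\vartheta<3$, \eqref{Erec} yields
\[
E_{n+1}\le(1-3/n)E_n+Cn^{-2-2\vartheta}.
\]
By induction, $E_n\le Cn^{-1-2\vartheta}$. We sum \eqref{Erec} and apply the Cauchy--Schwarz inequality on dyadic blocks, to get
\begin{equation}\label{Dsum}
\sum_{j\ge n}D_j^2\le Cn^{-1-2\vartheta},\qquad\sum_{j\ge n}D_j\le Cn^{-\vartheta}.
\end{equation}
Thus $[y]$ and $\alpha$ are integrable, and $D_n\le Cr_n$. Formula \eqref{Zrec} becomes
\[
Z_{n+1}=Z_n\big(1-\Lambda r_n^{2p-1}+\zeta_n\big),\qquad\sum_{j\ge n}|\zeta_j|\le Cn^{-\vartheta}.
\]
It follows that
\[
r_{n+1}^{1-2p}-r_n^{1-2p}=(2p-1)\Lambda+O(n|\zeta_n|+1/n),
\]
whence $r_n\sim((2p-1)\Lambda n)^{-\vartheta}$. On $\Delta_n$ we have $\|y\|_2\le C(E_n^{1/2}+D_n+r_n^{2p})=o(r_n)$. Together with \eqref{Zwindow}, this proves Theorem \ref{th_time} i).

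Write $Z_n=ir_ne^{-i\theta_n}$ with $|\theta_{n+1}-\theta_n|\le C|\zeta_n|$. Let $b$ and $\theta$ be the piecewise affine functions with values $(Br_n)^p$ and $\theta_n$ at $nT$. Since $|r_{n+1}^p-r_n^p|\le Cn^{-\sigma}(1/n+|\zeta_n|)$, they satisfy \eqref{btheta}. By \eqref{I12} and \eqref{Zwindow}, on $\Delta_n$ with $n\geq1$,
\[
|\beta(t)-b(t)f(\nu t+\theta(t))|\le C\big([y]+D_n+r_n^{2p}+n^{-1-\sigma}+|\zeta_n|\big).
\]
This proves \eqref{profile}. \qed

\section{Time of validity of the averaging}\label{sect_time}

\subsection{Expansion of the oscillating system}

Fix $\psi^0\in\OO$ and write $\omega=1/\varepsilon$. The Fourier coefficients of $f$ are given by Cauchy's beta integral:
\begin{equation}\label{fourier}
\hat f_m=\frac{\Gamma(p+1)}{2^{p+1}\,\Gamma(1+\frac{p+m}2)\,\Gamma(1+\frac{p-m}2)} .
\end{equation}
In particular $\hat f_0>0$ and $|\hat f_m|\le C\lag m\rag^{-p-1}$. Let
\[
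q_{jl}=\lag Q_1\phi_l,\phi_j\rag,\qquad b_m=be^{im\theta},\qquad a(t)=e^{itH}\psieps(t)=\sum_ja_j(t)\phi_j .
\]
By \eqref{profile} and since $b\in L^2$, equation \eqref{syst} takes the form
\begin{equation}\label{expansion}
\dot a_j=\sum_{l\ge1,\ m\in\Z,\ \pm}\mp\frac12\,q_{jl}\hat f_m\,b_m(t)\,e^{i\xi t}a_l+R_j,\qquad\xi=\lambda_j-\lambda_l+m\nu\pm\omega .
\end{equation}
The series converges absolutely. There is $h\in L^1(0,+\infty)$, independent of $\omega$, such that
\begin{equation}\label{remainder}
\|R\|_s\le h\|a\|_s,\qquad\|\dot a\|_s\le C(b+h)\|a\|_s,\qquad0\le s\le2 .
\end{equation}
We may assume that $h\ge|\alpha|+\alpha^2+\beta^2$.

By \eqref{btheta},
\begin{equation}\label{var}
b(t)+\int_t^\infty|\dot b_m|\le Ct^{-\sigma}\big(1+|m|t^{-\vartheta}\big).
\end{equation}
For $\xi\ne0$ and a scalar function $F$ of class $C^1$, an integration by parts gives
\begin{equation}\label{ipp}
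\Big|\int_{t_0}^{t_1}b_me^{i\xi t}F\Big|\le\frac1{|\xi|}\Big((b|F|)(t_0)+(b|F|)(t_1)+\int_{t_0}^{t_1}\big(|\dot b_m||F|+b|\dot F|\big)\Big).
\end{equation}

\begin{lemme}\label{lem_osc}
Let $1\le t_0\le t_1$ and $\xi\neq0$. If $|F|\le1$ and $|\dot F|\le C(b+h)$ on $[t_0,t_1]$, then
\[
\Big|\int_{t_0}^{t_1}b_me^{i\xi t}F\Big|\le C\min\Big\{\frac{\lag m\rag\,t_0^{-\vartheta}}{|\xi|},\ \lag m\rag+|\xi|^{-\chi}\Big\}.
\]
\end{lemme}

\begin{proof}
By \eqref{var} and \eqref{ipp}, the integral is at most $C|\xi|^{-1}(\lag m\rag t_0^{-\sigma}+t_0^{1-2\sigma})$. This gives the first bound. For the second, we use the same estimate on the part of $[t_0,t_1]$ where $t\ge|\xi|^{-1/\sigma}$, and we bound the integrand by $Ct^{-\sigma}$ on the other part.
\end{proof}

In the rest of this section, a term of \eqref{expansion} is called \emph{resonant} if $|\xi|<\nu/2$. For given $j$, $l$ and a given sign, at most one value of $m$ is resonant, and it satisfies
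\begin{equation}\label{resonant}
|\hat f_m|\le C\lag\lambda_j-\lambda_l\pm\omega\rag^{-3}\le C\big\lag|\lambda_j-\lambda_l|-\omega\big\rag^{-3}.
\end{equation}
We set $s'=(3-s)/2\in[1/2,1]$, so that $\tau_s(\varepsilon)^{1-\sigma}=\omega^{s'}$.

\subsection{Averaging before the critical time}

\begin{proof}[Proof of Theorem \ref{th_time} ii)]
Fix a large $t_0$. On $[0,t_0]$, we have $\|\psieps-\psiav\|_2\to0$ uniformly, as in \cite[Proposition 3.1]{Mo}. Indeed, the two Hamiltonians differ by
\begin{equation}\label{difference}
(\beta Q_1+2\alpha\beta Q_2)\sin\omega t-\tfrac12\beta^2Q_2\cos2\omega t .
\end{equation}
The Duhamel integral of this operator applied to $\psiav$ tends to zero uniformly, by the Riemann--Lebesgue lemma in $H^2\cap H^1_0$. Gr\"onwall's lemma then gives the claim.

It remains to treat $[t_0,L_\varepsilon]$ when $L_\varepsilon>t_0$. Set
\[
\eta=t_0^{-\vartheta}+\int_{t_0}^\infty h+\omega^{-s'}L_\varepsilon^{1-\sigma},\qquad\Sigma=\sup_{[t_0,L_\varepsilon]}\|a\|_s^2 .
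\]
The constants below do not depend on $t_0$ or $\omega$. Since $q_{jl}=q_{lj}$,
\begin{equation}\label{energy}
\frac{\md}{\md t}\|a\|_s^2=2bf(\nu t+\theta)\sin\omega t\ \im\sum_{j>l}(j^{2s}-l^{2s})q_{jl}e^{i(\lambda_j-\lambda_l)t}\bar a_ja_l+O(h\Sigma).
\end{equation}
For $j>l$, let $K_{jl}=(j^{2s}-l^{2s})|q_{jl}|(jl)^{-s}$. By \eqref{matrix} and the inequality $(j/l)^2\le2(j^2-l^2)$,
\[
K_{jl}\le C\,\frac{(j/l)^{s-1}}{j^2-l^2}\le C\min\Big\{\frac1{l(j-l)},\ (\lambda_j-\lambda_l)^{-s'}\Big\}.
\]
The first bound shows that $(K_{jl})$ is a Hilbert--Schmidt matrix. This justifies the symmetrization in \eqref{energy}, by density of finite sums.

We expand $f(\nu t+\theta)\sin\omega t$ as in \eqref{expansion} and integrate from $t_0$. To the non-resonant terms we apply \eqref{ipp} with $F=\bar a_ja_l$. We sum first over $j,l$, using the boundedness of $(K_{jl})$ and \eqref{remainder}, and then over $m$, using $\sum\lag m\rag|\hat f_m|<\infty$. Their total contribution is at most $Ct_0^{-\vartheta}\Sigma$.

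For the resonant terms, note that $\omega\le C(\lambda_j-\lambda_l)\lag\lambda_j-\lambda_l-\omega\rag$. By \eqref{resonant},
\[
K_{jl}|\hat f_m|\le C\omega^{-s'}\lag\lambda_j-\lambda_l-\omega\rag^{-2}.
\]
The eigenvalues are uniformly separated, so all row and column sums of this matrix are $O(\omega^{-s'})$. By Schur's test, the resonant terms contribute at most $C\omega^{-s'}L_\varepsilon^{1-\sigma}\Sigma$.

We have shown that $\Sigma\le\|a(t_0)\|_s^2+C\eta\Sigma$. For small $\varepsilon$, part i) and the convergence on $[0,t_0]$ give $\|a(t_0)\|_s^2\le1+C\eta$. Hence $\Sigma\le1+C\eta$. As $\|a\|_0=1$, this means that $\|P\psieps\|_s^2\le C\eta$ on $[t_0,L_\varepsilon]$. By i), the same bound holds for $\psiav$.

We finally compare the first coordinates. By \eqref{matrix},
\[
\sum_l|q_{1l}|\lag\lambda_l-\lambda_1-\omega\rag^{-3}\le C\omega^{-1}.
\]
Thus \eqref{expansion}, \eqref{resonant} and Lemma \ref{lem_osc} give $|a_1(t)-a_1(t_0)|\le C\eta$ on $[t_0,L_\varepsilon]$. The first coordinate of $e^{itH}\psiav$ has derivative $O(h)$, so it also varies by $O(\eta)$. Therefore
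\[
\limsup_{\varepsilon\to0}\ \sup_{[0,L_\varepsilon]}\|\psieps-\psiav\|_s^2\le C\Big(t_0^{-\vartheta}+\int_{t_0}^\infty h\Big).
\]
We conclude by letting $t_0\to+\infty$.
\end{proof}

\subsection{Breakdown at the critical time}

\begin{proof}[Proof of Theorem \ref{th_time} iii)]
Let $\omega=\lambda_k-\lambda_1$, $L\ge1$ and $\delta_0\le1/2$. Assume that $\|P\psieps\|_s\le\delta_0$ on $[L,2L]$. Since $\dist_s(\psi,\CC)\ge\|P\psi\|_s$, it suffices to prove that $L\le C\tau_s(\varepsilon)$. On $[L,2L]$ we have
\[
|a_1|^2\ge\tfrac34,\qquad|a_l|\le\delta_0l^{-s}\quad(l\ge2),\qquad|\dot a_l|\le C(b+h)l^{-s}\quad(l\ge1).
\]
We integrate $\frac{\md}{\md t}(a_k\bar a_1)$ over $[L,2L]$, using \eqref{expansion} for $j=k$ and $j=1$.

The boundary terms and the remainders contribute $O(k^{-s})$. So do the non-resonant terms, by Lemma \ref{lem_osc} and the bound $\sum_l|q_{kl}|l^{-s}\le Ck^{-s}$, which follows from \eqref{matrix}.

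In $\dot a_k\bar a_1$, the resonant term with $l=1$ and the lower sign has $m=0$. It equals
\[
\tfrac12q_{k1}\hat f_0\,b(t)|a_1|^2 .
\]
It has a constant sign and, by Hypothesis ii), modulus at least $ck^{-3}b(t)$. We estimate the other resonant terms by \eqref{matrix} and \eqref{resonant}.
\begin{itemize}
\item In $\dot a_k\bar a_1$, with the lower sign and $l\ge2$, we have $|\hat f_m|\le Cl^{-6}$ and $|q_{kl}|\le Cl^3k^{-3}$. The sum is at most $C\delta_0k^{-3}b$.
\item In $\dot a_k\bar a_1$, with the upper sign, we have $|\hat f_m|\le C\lag2\lambda_k-\lambda_1-\lambda_l\rag^{-3}$. The indices $l\le6k/5$ give at most $Ck^{-6}b$. For $l>6k/5$ we have $|q_{kl}|\le Ck^{-2}$ and $|a_l|\le\delta_0/k$, which gives at most $C\delta_0k^{-3}b$.
\item In $a_k\overline{\dot a_1}$, the sum is at most $Cb|a_k|\sum_ll^{-3}\lag\lambda_l-\lambda_k\rag^{-3}\le Ck^{-4}b$.
\end{itemize}
The constants in these bounds, and in the lower bound for the main term, do not depend on $\psi^0$ or $s$. We can therefore fix $\delta_0$ so that, for large $k$, the main term is at least twice the sum of the others. Then
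\[
k^{-3}\int_L^{2L}b\le Ck^{-s}.
\]
By \eqref{btheta}, $L^{1-\sigma}\le Ck^{3-s}\le C\omega^{s'}$, as required.
\end{proof}

\begin{rmq}
The missed coupling is essential. Suppose that $J_0=\emptyset$, that the bound in Hypothesis ii) holds for all $j\ge2$, and that $g$ satisfies iii). For $\|P\psi^0\|_4$ small, the proof of \eqref{Dsum} applies with $\phi_*$ and $z$ deleted. It shows that $\alpha$ and $\beta$ are bounded and integrable. The argument following \eqref{difference} then works on $[0,+\infty)$, so averaging holds in $H^2$ uniformly in time.
\end{rmq}

\section{Heating for generic frequencies}\label{sect_heat}

We now make the assumptions of Theorem \ref{th_heat}. We show that an arbitrarily small change of $\omega$ can send a fixed proportion of the population of any prescribed level to a very high level, while leaving the other low levels almost unchanged. The theorem then follows from Baire's theorem.

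\subsection{The potential and its resonances}\label{sect_pot}

The Wronskian $W=e_1e_2'-e_1'e_2$ satisfies
\[
W(x+\pi/2)=2^{-1/4}\cos x\,\cos(2^{-1/4}x)+\sin x\,\sin(2^{-1/4}x).
\]
It is thus positive on $[0,\pi]$ and symmetric about $\pi/2$.

By Crum's formulas \cite{Cr}, the functions $e_1/W$ and $\operatorname{Wr}(e_1,e_2,\sin jx)/W$, $j\ge2$, are nonzero solutions of $-\varphi''+V_*\varphi=\lambda\varphi$, with $\lambda=1/\sqrt2$ and $\lambda=j^2$ respectively. They vanish at $0$ and $\pi$. Since $\lambda_j=j^2+O(1)$, there is no other eigenvalue:
\[
\lambda_1=1/\sqrt2,\qquad\lambda_j=j^2\quad(j\ge2).
\]
In particular, $\lambda_1-\lambda_k=\lambda_j-\lambda_l$ with $k\ne1$ forces $(j,l)=(1,k)$. This is the non-resonance assumption of \cite{Mo}.

By symmetry, $|\phi_l'(0)|=|\phi_l'(\pi)|$ for all $l$. Hypothesis ii) and \eqref{green} then imply $|Q_1'(0)|\ne|Q_1'(\pi)|$. Using \eqref{green} again, we see that
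\begin{equation}\label{nonzero}
\text{for each fixed $l$, we have $q_{lk}\ne0$ for all large $k$.}
\end{equation}

Let $|x|_\Z$ be the distance from $x$ to $\Z$. As $\nu$ is a quadratic irrational, $|n\nu|_\Z\ge c/|n|$ for $n\ne0$. Set $\tl_1=j_0^2$ and $\tl_j=j^2$ for $j\ge2$. The frequencies in \eqref{expansion} can be written
\begin{equation}\label{order}
\xi=\tl_j-\tl_l\pm(\omega+n\nu),\qquad\text{where}\quad\pm n=m-\mathbf 1_{j=1}+\mathbf 1_{l=1}.
\end{equation}
We call $n$ the \emph{order} of the term. Define
\[
\mathcal E_n(\omega,t_0)=\lag n\rag^{-p-1}\min\Big\{\frac{\lag n\rag\,t_0^{-\vartheta}}{|\omega+n\nu|_\Z},\ \lag n\rag+|\omega+n\nu|_\Z^{-\chi}\Big\}.
\]
By Lemma \ref{lem_osc} and \eqref{matrix}, the terms of order $n$ in the equation for $a_j$ have total integral at most $C\mathcal E_n(\omega,t_0)$ on any interval $[t_0,t_1]$, uniformly in $j$. This remains true if they are multiplied by a function $F$ with $|F|\le1$ and $|\dot F|\le Cb$.

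By the Borel--Cantelli lemma, the set
\[
\DD=\Big\{\omega>0\,;\ \inf_{n\in\Z}\lag n\rag^{1.05}|\omega+n\nu|_\Z>0\Big\}
\]
has full measure. For $\omega\in\DD$ we have $\sum_n\mathcal E_n(\omega,t_0)=O(t_0^{-\vartheta})$. Each $a_j(t)$ therefore has a limit $a_j^\infty(\omega)$ as $t\to+\infty$. We set
\[
\MM_N(\omega)=\sum_{j\le N}|a_j^\infty(\omega)|^2,\qquad\omega\in\DD .
\]

The next lemma provides, near any point of $\DD$, resonances at which the terms of all other orders remain under control.

\begin{lemme}\label{lem_arith}
Let $\omega_0\in\DD$ and $l_0\ge1$. There are a sequence of integers $k\to+\infty$ and integers $n_k$, of any prescribed parity, such that $2k^2-\tl_{l_0}$ is not a square,
\[
\omega_k:=k^2-\tl_{l_0}-n_k\nu\longrightarrow\omega_0,
\]
and
\begin{equation}\label{tail}
\lim_{n_0\to\infty}\ \limsup_{k\to\infty}\sum_{|n|>n_0,\ n\ne n_k}\lag n\rag^{-p-1}|\omega_k+n\nu|_\Z^{-\chi}=0 .
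\end{equation}
\end{lemme}

\begin{proof}
Fix a prime $\mathfrak p\equiv3\pmod4$ that does not divide the square $\tl_{l_0}$. We take $k=\mathfrak px$ with $x$ an integer. Then $2k^2-\tl_{l_0}$ is not a square modulo $\mathfrak p$.

Let $\zeta=\mathfrak p^2/(2\nu)$, which is a quadratic irrational. We recall the classical bound for the discrepancy of $(\zeta x^2)_{1\le x\le X}$ modulo $1$. Weyl differencing shows that $S_n=\sum_{x\le X}e^{2i\pi n\zeta x^2}$ satisfies
\[
|S_n|^2\le X+\sum_{1\le n'\le X}|2nn'\zeta|_\Z^{-1}.
\]
The points $n\zeta$, $0\le n\le n_1$, are $c/n_1$-separated modulo $1$. Hence $\sum_{1\le n\le n_1}|n\zeta|_\Z^{-1}\le Cn_1\log(2n_1)$. With the divisor bound, this gives
\[
\sum_{1\le n\le n_1}|S_n|^2\le Cn_1X^{1.01},\qquad n_1\le X .
\]
By the Erd\H{o}s--Tur\'an inequality \cite[Chapter 2]{KN}, the discrepancy is at most $CX^{-1}(1+\sum_{1\le n\le X}|S_n|/n)$, which is $O(X^{-0.49})$.

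For each $X$, we thus find $x\le X$ and $n_k$ of the prescribed parity with
\[
|\omega_k-\omega_0|\le CX^{-0.49}\le Ck^{-0.49}.
\]
Since $\omega_0\notin\Z+\nu\Z$, necessarily $k\to+\infty$ as $X\to+\infty$. Note that $n_k\sim k^2/\nu$.

We split the sum in \eqref{tail} at $|n|=k^{0.45}$. For $|n|\le k^{0.45}$ and large $k$, we have $|\omega_k+n\nu|_\Z\ge c\lag n\rag^{-1.05}$, because $0.45\times1.05<0.49$. These indices contribute $O(1/n_0)$. For the other indices $n\ne n_k$,
\[
|\omega_k+n\nu|_\Z=|(n-n_k)\nu|_\Z\ge\frac c{|n|+k^2}.
\]
They contribute $O(k^{2\chi-0.45p})$. This tends to zero, since $2-2/p<0.45p$ for $p\ge3$.
\end{proof}

\subsection{Depleting one level}

\begin{prop}\label{prop_deplete}
There is $c_0\in(0,1)$ such that, for all $\omega_0\in\DD$ and all $1\le l_0\le N$,
\[
\liminf_{\omega\to\omega_0,\ \omega\in\DD}\MM_N(\omega)\le\MM_N(\omega_0)-c_0|a_{l_0}^\infty(\omega_0)|^2 .
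\]
\end{prop}

\begin{proof}
We apply Lemma \ref{lem_arith}, choosing the parity so that $m_k=n_k+\mathbf 1_{l_0=1}$ and $p$ have opposite parities. As $p$ is an integer, \eqref{fourier} gives, for large $k$,
\begin{equation}\label{parity}
\hat f_{m_k}\ne0,\qquad\hat f_{m_k-1}=\hat f_{m_k+1}=0 .
\end{equation}
By \eqref{nonzero}, the number $\mathfrak q_k=\frac12q_{l_0k}\hat f_{m_k}$ is nonzero. It satisfies $|\mathfrak q_k|\le Cm_k^{-p-1}$.

Let $\mu_0>0$ be a small constant, to be fixed in the third step in terms of $b$ and $\theta$ only. Define $\delta_k$ by $|\mathfrak q_k|\delta_k^{\sigma-1}=\mu_0$. Since $1-\sigma=(p-1)\vartheta$,
\begin{equation}\label{phase}
m_k\delta_k^\vartheta=O\big(m_k^{-2/(p-1)}\big)\longrightarrow0 .
\end{equation}

\textit{First step: choice of the frequency.} Fix $\eta>0$. By \eqref{tail}, there is $n_0$ such that, for large $k$,
\begin{equation}\label{tail2}
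\sum_{|n|>n_0,\ n\ne n_k}\lag n\rag^{-p-1}\big(\lag n\rag+|\omega_k+n\nu|_\Z^{-\chi}\big)\le\eta .
\end{equation}
Since $\chi<1$, the mean value of $|x+\delta|_\Z^{-\chi}$ over $\delta\in[\delta_k,2\delta_k]$ is at most $C|x|_\Z^{-\chi}$. Indeed, this is clear if $|x|_\Z\ge4\delta_k$, and otherwise the mean value is $O(\delta_k^{-\chi})$. As $\DD$ has full measure, we can choose
\[
\omega=\omega_k+\delta\in\DD,\qquad\delta\in[\delta_k,2\delta_k],
\]
such that the sum in \eqref{tail2}, with $\omega$ in place of $\omega_k$, is at most $C\eta$. From now on, $a_j(t)$ refers to this frequency, which tends to $\omega_0$ as $k\to+\infty$.

For $|n|\le n_0$, the numbers $|\omega+n\nu|_\Z$ stay away from zero. We can therefore fix a large $t_0$, independent of $k$, such that for large $k$
\begin{equation}\label{errors}
\sum_{n\ne n_k}\mathcal E_n(\omega,t_0)+\int_{t_0}^\infty h\le C\eta
\end{equation}
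and
\begin{equation}\label{start}
|a_j(t_0)-a_j^\infty(\omega_0)|\le\eta\quad(j\le N),\qquad|a_k(t_0)|\le\eta .
\end{equation}
For \eqref{start}, we use that the state at time $t_0$ depends continuously on $\omega$ in $L^2$.

\textit{Second step: reduction to two levels.} Consider the terms of order $n_k$ in the equations for $a_1,\dots,a_N$ and $a_k$. By \eqref{order}, their frequencies are
\[
\xi=\tl_j-\tl_l\pm(k^2-\tl_{l_0})\pm\delta .
\]
By Lemma \ref{lem_osc}, those with $|\xi|\ge1/2$ have total integral $O(n_k^{-p})$. The others satisfy $\tl_l=\tl_j\pm(k^2-\tl_{l_0})$.

If $j\le N$ and $k$ is large, this forces the upper sign, $l=k$ and $\tl_j=\tl_{l_0}$. If $j=k$, the upper sign is excluded by Lemma \ref{lem_arith}, and so $\tl_l=\tl_{l_0}$. The only coincidence among the $\tl_j$ is $\tl_1=\tl_{j_0}$. When $l_0\in\{1,j_0\}$, the other element of this pair comes with $|m|=m_k\pm1$, so its terms vanish by \eqref{parity}.

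The remaining terms form the system
\begin{equation}\label{twolevel}
\dot x_1=-\Phi x_2,\qquad\dot x_2=\bar\Phi x_1,\qquad\Phi(t)=\mathfrak q_k\,b_{m_k}(t)\,e^{i\delta t},
\end{equation}
for the pair $(a_{l_0},a_k)$. Let $U(t)$ be its propagator from time $t_0$. It is unitary, and its entries have derivatives $O(b)$. We differentiate $U(t)^*(a_{l_0},a_k)^{\mathsf T}$ and use \eqref{errors}. For large $k$ and all $t\ge t_0$, we obtain
\begin{equation}\label{reduced}
\begin{gathered}
\binom{a_{l_0}(t)}{a_k(t)}=U(t)\binom{a_{l_0}(t_0)}{a_k(t_0)}+O(\eta),\\
a_j(t)=a_j(t_0)+O(\eta)\qquad(j\le N,\ j\ne l_0).
\end{gathered}
\end{equation}

\textit{Third step: the transition probability.} Let $\Omega(t)=\int_t^\infty\Phi$. We have $|\mathfrak q_k|\delta^{\sigma-1}\in[\mu_0/2,\mu_0]$, and so $|\Phi(t)|\le C\mu_0\delta(\delta t)^{-\sigma}$. For $t\ge1/\delta$, we integrate by parts using \eqref{var} and \eqref{phase}. For large $k$ this gives
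\begin{equation}\label{Omega}
|\Omega(t)|\le C\mu_0\min\{1,(\delta t)^{-\sigma}\},\qquad\int_0^\infty|\Omega\Phi|\le C\mu_0^2 .
\end{equation}
The second bound uses $1/2<\sigma<1$. The constants in \eqref{Omega} depend only on $b$ and $\theta$.

Let $(x_1,x_2)$ solve \eqref{twolevel} with the value $(1,0)$ at $t_0$. An integration by parts shows that $x_2$ has a limit, namely
\[
x_2(\infty)=\overline{\Omega(t_0)}-\int_{t_0}^\infty\bar\Omega\,\Phi\,x_2=\overline{\Omega(t_0)}+O(\mu_0^2).
\]
In the integral $\Omega(t_0)$ we substitute $t=x/\delta$. For fixed $x>0$, as $k\to+\infty$, \eqref{btheta} and \eqref{phase} give
\[
\delta^{-\sigma}b(x/\delta)\to b_\infty x^{-\sigma},\qquad m_k\big(\theta(x/\delta)-\theta(\infty)\big)\to0 .
\]
We use dominated convergence for bounded $x$ and \eqref{Omega} for large $x$, to get
\[
\frac{|\Omega(t_0)|}{|\mathfrak q_k|\delta^{\sigma-1}}\longrightarrow b_\infty\Big|\int_0^\infty x^{-\sigma}e^{ix}\md x\Big|=b_\infty\Gamma(1-\sigma).
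\]
We can now fix $\mu_0$ so small that, for large $k$,
\[
|x_2(\infty)|^2\ge c_0:=\big(\mu_0b_\infty\Gamma(1-\sigma)/4\big)^2 .
\]
Then $\lim|x_1|^2\le1-c_0$. By \eqref{start} and \eqref{reduced},
\[
\MM_N(\omega)\le\MM_N(\omega_0)-c_0|a_{l_0}^\infty(\omega_0)|^2+CN\eta .
\]
As $\eta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{th_heat}}

Let $N\ge1$, let $\mathcal I\subset(0,+\infty)$ be a nonempty open interval, and let $\omega_0\in\mathcal I\cap\DD$. There is $l_0\le N$ with $|a_{l_0}^\infty(\omega_0)|^2\ge\MM_N(\omega_0)/N$. By Proposition \ref{prop_deplete},
\[
\inf_{\mathcal I\cap\DD}\MM_N\le\Big(1-\frac{c_0}N\Big)\MM_N(\omega_0).
\]
Taking the infimum over $\omega_0$ shows that $\inf_{\mathcal I\cap\DD}\MM_N=0$. Hence the set
\[
\mathcal U_N=\Big\{\varepsilon>0\,;\ \exists t>N,\ \sum_{j\le N}|\lag\psieps(t),\phi_j\rag|^2<\frac1N\Big\}
\]
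is dense. It is also open, because $\psieps(t)$ depends continuously on $\varepsilon$. By Baire's theorem, $\bigcap_N\mathcal U_N$ is a dense $G_\delta$ set.

For $\varepsilon$ in this set, let $t_N$ be a time given by the definition of $\mathcal U_N$. The sequence $\psieps(t_N)$ is bounded in $L^2$ and each of its coordinates tends to zero. It therefore tends weakly to zero. Moreover $\|\psieps(t_N)\|_s^2\ge N^{2s}(1-1/N)$, which tends to infinity for $s>0$. \qed

\section{Conclusion, open problems and perspectives}

The finite time horizon in \cite{Mo} cannot be removed. Under Hypotheses \ref{hypo} and for data in $\OO$, it can be extended to any $o(\tau_s(\varepsilon))$, and not to arbitrary multiples of $\tau_s(\varepsilon)$. For the potential $V_*$ and integer $p$, leaving the control on forever makes the energy unbounded for a topologically generic $\varepsilon$. We make no claim about the Lebesgue measure of this set of parameters.

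We have not treated several missed couplings, functions $g$ that are not powers, large data or higher dimensions. The exact time of validity for $s<1$ is also left open. It would be interesting to know whether Theorem \ref{th_heat} holds for a generic potential. Finally, our results concern the open-loop control \eqref{control}. They do not decide whether the same resonances persist when the oscillating law is used as a true feedback, as in \cite{CGLT}.

\begin{thebibliography}{CGLT}

\bibitem[AT]{AT} K.~Ammari and M.~Tucsnak.
Stabilization of second order evolution equations by a class of unbounded feedbacks.
{\em ESAIM Control Optim. Calc. Var.}, 6:361--386, 2001.

\bibitem[BCC]{BCC} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion.
Approximate controllability of the Schr\"odinger equation with a polarizability term in higher Sobolev norms.
arXiv:1406.3846, 2014.

\bibitem[BL]{BL} K.~Beauchard and C.~Laurent.
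Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control.
{\em J. Math. Pures Appl.}, 94(5):520--554, 2010.

\bibitem[BN]{BN} K.~Beauchard and V.~Nersesyan.
Semi-global weak stabilization of bilinear Schr\"odinger equations.
{\em C. R. Math. Acad. Sci. Paris}, 348(19-20):1073--1078, 2010.

\bibitem[CGLT]{CGLT} J.-M.~Coron, A.~Grigoriu, C.~Lefter, and G.~Turinici.
Quantum control design by Lyapunov trajectory tracking for dipole and polarizability coupling.
{\em New J. Phys.}, 11(10), 2009.

\bibitem[CGM]{CGM} J.-M.~Coron, L.~Gagnon, and M.~Morancey.
Rapid stabilization of a linearized bilinear 1-D Schr\"odinger equation.
arXiv:1611.03738, 2016.

\bibitem[Ch]{Ch} T.~Chambrion.
Periodic excitations of bilinear quantum systems.
{\em Automatica}, 48, 2012. arXiv:1103.1130.

\bibitem[Cr]{Cr} M.~M.~Crum.
Associated Sturm--Liouville systems.
{\em Quart. J. Math. Oxford (2)}, 6:121--127, 1955.

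\bibitem[FR]{FR} E.~Faou and P.~Rapha\"el.
On weakly turbulent solutions to the perturbed linear harmonic oscillator.
{\em Amer. J. Math.}, 145, 2023.

\bibitem[GGH]{GGH} M.~Ghisi, M.~Gobbino, and A.~Haraux.
A description of all possible decay rates for solutions of some semilinear parabolic equations.
{\em J. Math. Pures Appl.}, 103, 2015.

\bibitem[I]{I} A.~E.~Ingham.
Some trigonometrical inequalities with applications to the theory of series.
{\em Math. Z.}, 41:367--379, 1936.

\bibitem[KN]{KN} L.~Kuipers and H.~Niederreiter.
{\em Uniform distribution of sequences}. Wiley, 1974.

\bibitem[MN]{MN} M.~Morancey and V.~Nersesyan.
Global exact controllability of 1d Schr\"odinger equations with a polarizability term.
{\em C. R. Math. Acad. Sci. Paris}, 352(5):425--429, 2014.

\bibitem[Mo]{Mo} M.~Morancey.
Explicit approximate controllability of the Schr\"odinger equation with a polarizability term.
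{\em Math. Control Signals Systems}, 25(3):407--432, 2013. arXiv:1110.2860.

\bibitem[N]{N} V.~Nersesyan.
Growth of Sobolev norms and controllability of the Schr\"odinger equation.
{\em Comm. Math. Phys.}, 290(1):371--387, 2009.

\bibitem[Pa]{Pa} A.~Pazy.
{\em Semigroups of linear operators and applications to partial differential equations}. Springer, 1983.

\bibitem[PT]{PT} J.~P\"oschel and E.~Trubowitz.
{\em Inverse spectral theory}. Academic Press, 1987.

\bibitem[S]{S} B.~Simon.
Some Schr\"odinger operators with dense point spectrum.
{\em Proc. Amer. Math. Soc.}, 125:203--208, 1997.

\end{thebibliography}

\end{document}
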